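# Minimal connectivity for sustained oscillations in a cortical model of neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how sparse a neuronal network can be and still sustain oscillations. We consider the infinite-size rate equations of a cortical model in which excitatory and inhibitory neurons, with response times $T_e<T_i$, form a classical random network. The response of a neuron to its spike counts is arbitrary but is the same in the two populations. We show that a periodic orbit of angular frequency $\omega$, whatever its amplitude, requires an effective mean in-degree of at least $(C-o(1))R^2$. Here $C\approx2.47$, $R=(1+\omega^2T_eT_i)(T_i+T_e)/(T_i-T_e)$, and $R\to\infty$ with $T_e/T_i$ bounded away from zero. The constant is sharp: threshold neurons driven by shot noise attain it when about 27% of them are active. We also prove explicit bounds with the same exponents for every connectivity and all $T_e<T_i$. They limit the region in which the second-order transitions found by Lee, Lopes, Mendes, and Goltsev can occur.

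## I. INTRODUCTION

Brain rhythms are produced by neurons that each sample only a small part of their network. Oscillations in such sparse networks have been studied in integrate-and-fire models [1,2] and in a cortical model with stochastic neurons [3–5]. Lee *et al.* [4] obtained the phase diagram of the cortical model stimulated by shot noise. They found that sustained oscillations appear at a saddle-node bifurcation and disappear at a Hopf bifurcation. For their parameters, these second-order transitions occur when the ratio $\alpha=T_e/T_i$ of the response times is below $\alpha_t\approx0.80$.

How far can the oscillatory phase be extended by a better choice of synaptic efficacies, thresholds, and noise? Goltsev *et al.* [3] found by linearization that an oscillatory instability needs $\alpha<1$, and they observed numerically that the oscillatory region widens with connectivity. Linearization, however, does not control oscillations of large amplitude, such as those that follow the paroxysmal-like spikes of Ref. [4]. To our knowledge, the connectivity needed for a given ratio $\alpha$ and a given frequency has not been determined.

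In the present paper, we address this problem for the rate equations of the model, allowing any response rule common to both populations. First, we obtain explicit restrictions on all periodic orbits. Second, we find the minimal connectivity, with its exact constant, in the limit where it is large and $\alpha$ stays away from zero. It grows as the fourth power of the frequency and as $(1-\alpha)^{-2}$. Finally, we construct networks that attain it and compare the bounds with the phase diagram of Ref. [4].

## II. MODEL

### A. Rate equations

The network has $N$ neurons, of which fractions $g_e$ and $g_i=1-g_e$ are excitatory and inhibitory. Each directed link is present with probability $c/N$. During the integration time $\tau$, an active neuron delivers a spike to a target with probability $\tau f$. We call the effective in-degree $\tilde c=c\tau f$ the *connectivity* and put $a=g_e\tilde c$, $b=g_i\tilde c$.

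Let $x$ and $y$ be the fractions of active excitatory and inhibitory neurons. Our starting point is the system of rate equations for $N\to\infty$ [3,4],

$$T_e\dot x=\Psi(x,y)-x,\qquad T_i\dot y=\Psi(x,y)-y, \tag{1}$$

$$\Psi(x,y)=\sum_{k,l\ge0}h(k,l)P_k(ax)P_l(by). \tag{2}$$

Here $P_k(\lambda)=e^{-\lambda}\lambda^k/k!$, and $h(k,l)$ is the probability that $k$ excitatory and $l$ inhibitory spikes bring a neuron to threshold. The *threshold model* of Ref. [4] has

$$h(k,l)=\Pr(kJ_e+lJ_i+\xi q\ge\Omega J_e), \tag{3}$$

where the number $\xi\ge0$ of noise spikes has probabilities proportional to $\exp[-(\xi-\langle n\rangle)^2/2\sigma^2]$.

In the lower bounds, $h$ is any function with values in $[0,1]$. We always assume $0<\alpha=T_e/T_i<1$. An *oscillation* is a nonconstant periodic solution of Eqs. (1) in the unit square, stable or not. Its least period is $\mathcal T=2\pi/\omega$. We define

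$$R_0=\frac{1+\alpha}{1-\alpha},\qquad R=R_0\,(1+\omega^2T_eT_i). \tag{4}$$

We discard the trivial case $\Psi\equiv0$, so that $\Psi>0$ for $x,y>0$.

### B. Gain of the response function

The derivative of $\Psi$ in a direction $(x',y')$ is the expectation of $h(k,l)$ times

$$\frac{x'}{x}(k-ax)+\frac{y'}{y}(l-by).$$

This random variable has zero mean and variance $ax'^2/x+by'^2/y$. We use $h^2\le h$ and the Cauchy–Schwarz inequality, as in the Cramér–Rao bound. It follows that $\sqrt\Psi$ is 1-Lipschitz in the coordinates $(\sqrt{ax},\sqrt{by})$. Thus the values $u_j=\Psi(x_j,y_j)$ at any two points satisfy

$$(\sqrt{u_1}-\sqrt{u_2})^2\le a(\sqrt{x_1}-\sqrt{x_2})^2+b(\sqrt{y_1}-\sqrt{y_2})^2. \tag{5}$$

For the direction $(1,-1)$, we define the efficiency $Q(x,y)\in[0,1]$ by

$$(\Psi_x-\Psi_y)^2=Q\,\Psi I,\qquad I=\frac ax+\frac by. \tag{6}$$

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put

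$$K=\max_s\frac{\phi(s)^2}{\Phi(-s)}\approx0.405,\qquad C=\frac1K\approx2.47. \tag{7}$$

The maximizer $\zeta\approx0.612$ solves $\phi(\zeta)=2\zeta\Phi(-\zeta)$. It is unique because the normal hazard rate $\phi(s)/\Phi(-s)$ has slope below 1. We write $\rho_*=\Phi(-\zeta)\approx0.270$. The same maximization gives Kelley's 27% rule in statistics [6].

**Lemma 1.** *Along any sequence of networks and points with $\tilde c\to\infty$, $x/y\to1$, and $\Psi=o(\tilde cx)$, one has $\limsup Q\le K$. If $Q\to K$, then $\Psi\to\rho_*$.*

The proof is in Appendix A.

### C. Steady states

Put $z=(T_iy-T_ex)/(T_i-T_e)$ and $w=(x-y)/(T_i-T_e)$. Then $x=z+T_iw$, $y=z+T_ew$, and Eqs. (1) become

$$\dot z=w,\qquad T_eT_i\dot w=\Psi-z-(T_e+T_i)w. \tag{8}$$

At a fixed point, $x=y=\Psi$. The Jacobian has zero trace when $T_i\Psi_x+T_e\Psi_y=T_e+T_i$. Its determinant is $W/(T_eT_i)$, where $W=1-\Psi_x-\Psi_y$. Therefore, at zero trace,

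$$R_0(1+W)=\Psi_x-\Psi_y\le\sqrt{Q\tilde c}. \tag{9}$$

At a Hopf point, $W=\omega^2T_eT_i$ and the left side equals $R$. Our task is to extend this local restriction to oscillations of any amplitude.

## III. OSCILLATIONS OF ARBITRARY AMPLITUDE

**Theorem 1.** *For any $h$, $g_e$, $\tilde c$, and $\alpha<1$, an oscillation of frequency $\omega$ can exist only if*

$$R_0^2\le\tilde c+2\qquad\text{and}\qquad R_0\,\omega^2T_eT_i\le\frac{64}{27}\sqrt{\tilde c}. \tag{10}$$

We compare points at which an orbit crosses the same level of activity in opposite directions. Comparing two branches of an orbit is a classical device for Liénard equations. Here it leads to an exact Riccati equation.

### A. Chords of a periodic orbit

Choose the time unit so that $T_e=1-\epsilon$ and $T_i=1+\epsilon$. Then $R_0=1/\epsilon$ and $R=[1+(1-\epsilon^2)\omega^2]/\epsilon$. In terms of $\rho=(x+y)/2=z+w$, we have $x=\rho+\epsilon w$, $y=\rho-\epsilon w$, and

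$$(1-\epsilon^2)\dot\rho=\Psi-m,\qquad \dot w=\dot\rho-w,\qquad m\equiv\rho+\epsilon^2w. \tag{11}$$

The periodic solution of $T\dot F+F=u$ is an average of $u(t-s)$ over $0\le s\le\mathcal T$, with weight proportional to $e^{-s/T}$. Thus $x,y>0$ on an oscillation. Since $T_i\dot z+z=x$, also $z>0$, that is, $w<\rho$.

A *chord* at level $\rho$ is a maximal interval $(w_2,w_1)$ such that the points $(\rho,w)$ lie inside the orbit. A level may carry several chords. The function $\rho(t)$ is analytic and nonconstant, so it has finitely many critical values. All other levels, and their chords, are called regular.

The orbit crosses a regular level upward at $w_1$ and downward at $w_2$ (see Appendix B). Let $s_1,s_2>0$ be the speeds $|\dot\rho|$ at these points, and define

$$D=w_1-w_2,\qquad \eta=\frac{w_1+w_2}{D},\qquad \kappa=\frac{4}{D\,(1/s_1+1/s_2)}.$$

When the level is lowered by $|d\rho|$, the two ends together sweep a time $d\tilde t=(1/s_1+1/s_2)|d\rho|$ on the orbit. By Eq. (11),

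$$dw_1=\Big(\frac{w_1}{s_1}-1\Big)|d\rho|,\qquad dw_2=-\Big(\frac{w_2}{s_2}+1\Big)|d\rho|.$$

Using $d\eta=2(w_1dw_2-w_2dw_1)/D^2$ and $4w_1w_2/D^2=\eta^2-1$, we obtain

$$\frac{d\eta}{d\tilde t}=-\frac12\,(\kappa-1+\eta^2). \tag{12}$$

Assign to almost every time the chord that ends at the current point of the orbit. Let $\langle\cdot\rangle_t$ denote the average over a period.

**Lemma 2.** *Every oscillation has the following properties.*

*(a) For each $\nu>0$,*

$$\Big\langle\frac{\kappa-1+\eta^2}{\nu^2+\eta^2}\Big\rangle_t\ge\frac\omega\nu. \tag{13}$$

*(b) For each $\delta\in(0,1)$, some regular chord has $0<\eta<\delta$ and $\kappa>1-\delta^2$.*

If each level carries one chord, then $\eta$ runs from $+\infty$ at the top of the orbit to $-\infty$ at the bottom, and both claims follow from Eq. (12). The general case is proved in Appendix B.

### B. Gain along a chord

Let $u_j$ and $m_j$ be the values of $\Psi$ and $m$ at the end $w_j$. An overline denotes the average along the chord.

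**Lemma 3.** *For every regular chord,*

$$\frac{1+(1-\epsilon^2)(\kappa-1)}{\epsilon}\le\frac{2\sqrt{m_1}\,(\sqrt{u_1}-\sqrt{u_2})}{\epsilon D}\le\sqrt{m_1\,\overline{QI}}. \tag{14}$$

*Proof.* Equation (11) gives $u_1>m_1>m_2>u_2>0$. Put $M=\sqrt{m_1}$, $d_1=\sqrt{u_1}-\sqrt{m_1}$, and $d_2=\sqrt{m_2}-\sqrt{u_2}$. Then

$$(1-\epsilon^2)s_1=d_1(2M+d_1),\qquad(1-\epsilon^2)s_2\le d_2(2M-d_2).$$

Partial fractions give

$$\frac{2M}{1-\epsilon^2}\Big(\frac1{s_1}+\frac1{s_2}\Big)\ge\frac1{d_1}+\frac1{d_2}+\frac1{2M-d_2}-\frac1{2M+d_1}\ge\frac4{d_1+d_2}.$$

Thus $(1-\epsilon^2)\kappa D\le2M(d_1+d_2)$. Adding $\epsilon^2D=m_1-m_2\le2M(\sqrt{m_1}-\sqrt{m_2})$ proves the first inequality.

By Eq. (6), the derivative of $\sqrt\Psi$ along the chord has modulus $\epsilon\sqrt{QI}/2$. Integration and the Cauchy–Schwarz inequality prove the second. ∎

### C. Proof of Theorem 1

Take the chord of Lemma 2(b). It has $0<-w_2<w_1<\rho$, so $m_1<(1+\epsilon^2)\rho$ and $0<\overline w<\delta\rho$. On this chord,

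$$\frac1{\rho\pm\epsilon w}\le\frac{\rho\mp\epsilon w}{(1-\epsilon^2)\rho^2},\qquad\text{and hence}\qquad\overline I\le\frac{(1+\delta)\tilde c}{(1-\epsilon^2)\rho}.$$

We insert these estimates and $Q\le1$ into Eq. (14) and let $\delta\to0$. This gives

$$\tilde c\ge\frac{1-\epsilon^2}{\epsilon^2(1+\epsilon^2)}\ge\frac1{\epsilon^2}-2,$$

which is the first inequality in (10).

For the second inequality, note that the quantity averaged in Eq. (13) is at most $\max(1,\kappa/\nu^2)\le1+\kappa^2/(4\nu^4)$. The choice $\nu=3\omega/4$ yields

$$\langle\kappa^2\rangle_t\ge\frac{27}{64}\,\omega^4. \tag{15}$$

Let $p_j=s_j^{-1}/(s_1^{-1}+s_2^{-1})$ be the fraction of $d\tilde t$ swept by the end $w_j$. Then $\kappa D=4p_1p_2(s_1+s_2)$, and Eq. (11) gives

$$(1-\epsilon^2)\kappa D\le4p_1p_2(\sqrt{u_1}+\sqrt{u_2})(\sqrt{u_1}-\sqrt{u_2}).$$

We square this inequality and apply Eq. (5), with $x_1-x_2=y_2-y_1=\epsilon D$. We also use

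$$\Big(\frac{\sqrt{u_1}+\sqrt{u_2}}{\sqrt{x_1}+\sqrt{x_2}}\Big)^2\le\max_j\frac{u_j}{x_j},\qquad(4p_1p_2)^2\le\frac{64}{27}\,p_j\quad(j=1,2),$$

and the analogous estimate for $y$. The result is

$$(1-\epsilon^2)^2\kappa^2\le\frac{64}{27}\,\epsilon^2\sum_{j=1,2}p_ju_j\Big(\frac a{x_j}+\frac b{y_j}\Big).$$

The time average of the sum is $a\langle\Psi/x\rangle_t+b\langle\Psi/y\rangle_t$. It equals $\tilde c$, because $\Psi/x-1=T_e\,d\ln x/dt$ has zero mean, and likewise for $y$. Comparison with Eq. (15) gives $(1-\epsilon^2)\omega^2/\epsilon\le(64/27)\sqrt{\tilde c}$. ∎

## IV. CRITICAL CONNECTIVITY

We now find the exact constant. Throughout this section, $\alpha_0\in(0,1)$ is fixed and $\alpha_0\le\alpha<1$.

### A. Lower bound

**Theorem 2.** *Consider any sequence of networks with $\alpha_0\le\alpha<1$ and oscillations for which $R\to\infty$. Then*

$$\tilde c\ge(C-o(1))R^2.$$

*If $\tilde c/R^2\to C$, the distance from the orbit to the point $(x,y)=(\rho_*,\rho_*)$ tends to zero.*

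*Proof.* Theorem 1 gives $\tilde c\to\infty$. Put

$$\Lambda=\mathcal T\Big(\frac1{T_e}-\frac1{T_i}\Big)=\frac{4\pi\epsilon}{(1-\epsilon^2)\omega}.$$

By passing to subsequences, it suffices to treat two cases.

Suppose first that $\Lambda\to0$. The weights with which $x$ and $y$ average the past values of $\Psi$ have a ratio between $e^{-\Lambda}$ and $e^{\Lambda}$. Hence $x/y\to1$ uniformly on the orbit and its chords. Lemma 2(a), with $\nu=\omega$, provides a chord with $\kappa\ge1+\omega^2$.

Suppose next that $\Lambda$ is bounded away from zero. Since $\alpha\ge\alpha_0$, we have $\omega=O(\epsilon)$. Then $R\to\infty$ forces $\epsilon\to0$ and $R\sim1/\epsilon$. We take the chord of Lemma 2(b) with $\delta\to0$. It has $|w|<\rho$, so again $x/y\to1$ on it.

In both cases, the left side of Eq. (14) is at least $(1-o(1))R$, and $x$, $y$, and $m$ equal $(1+o(1))\rho$ uniformly on the chosen chord. Since $u_2<m_2$, Eq. (5) gives $\Psi=o(\tilde c\rho)$ there. By Lemma 1, the maximum of $Q$ on the chord is at most $K+o(1)$. Equation (14) now yields

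$$R^2\le(1+o(1))\,\tilde c\,\overline Q\le(1+o(1))K\tilde c.$$

Assume finally that $\tilde c/R^2\to C$. Then $\overline Q\to K$. By Lemma 1, $\Psi\to\rho_*$ outside a part of the chord of relative length $o(1)$. The first inequality in (14) and $u_1\le1$ give $\epsilon D\sqrt{\tilde c/\rho}=O(1)$. Thus $\sqrt\Psi$ is uniformly Lipschitz as a function of $w/D$, and $\Psi\to\rho_*$ on the whole chord. Since $u_2<m_2<m_1<u_1$, we get $\rho\to\rho_*$. Both ends of the chord therefore tend to $(\rho_*,\rho_*)$. ∎

### B. Optimal networks

**Theorem 3.** *Fix $\alpha_0$, $\delta>0$, and the noise width $\sigma>0$. Let $\alpha_0\le\alpha<1$, $\omega\ge0$, and $\tilde c=(1+\delta)^2CR^2$. For all sufficiently large $R$, the following statements hold.*

*(a) The threshold model (3), with $J_e=-J_i=q$ and suitable $g_e$, $\Omega$, and $\langle n\rangle$, has an oscillation of frequency larger than $\omega$.*

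*(b) If $\omega^2T_eT_i\ge1$, this oscillation can be chosen to be a stable limit cycle.*

*(c) If $\omega^2T_eT_i<1$, a stable limit cycle of frequency larger than $\omega$ exists, for suitable parameters, when a fraction $1/\tilde c$ of the neurons respond only to excitatory spikes.*

*Proof of (a).* Set $J_e=1$ and take an integer $\Omega\ge\tilde c$. At $x=y=\rho_*$, the input is $V=k-l+\xi$, where $k-l$ has variance $S^2=\tilde c\rho_*$.

The value $\Psi(\rho_*,\rho_*)$ is $o(1)$ at $\langle n\rangle=0$ and tends to 1 as $\langle n\rangle\to\infty$. Its derivative in $\langle n\rangle$ is positive, being $\sigma^{-2}$ times the covariance of $\xi$ with a nondecreasing, nonconstant function of $\xi$. Hence, for each $g_e\in[0,1]$, a unique noise intensity makes $(\rho_*,\rho_*)$ a fixed point. It depends analytically on $g_e$.

The variance of $\xi$ is bounded. Therefore $(V-\mathbb EV)/S$ is asymptotically standard normal and $(\Omega-\mathbb EV)/S\to\zeta$, uniformly in $g_e$.

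Let $H(V)$ be the indicator of $V\ge\Omega$. Differentiation of $\Psi=\mathbb EH(V)$ in a direction $(x',y')$ acts on $H$ as the operator

$$(ax'-by')\nabla+\tfrac12(ax'+by')\Delta, \tag{16}$$

where $\nabla H(V)=[H(V+1)-H(V-1)]/2$ and $\Delta H(V)=H(V+1)-2H(V)+H(V-1)$. Since $|\mathbb Ee^{itV}|\le e^{-S^2(1-\cos t)}$, Fourier inversion and dominated convergence give

$$S^{j+2j'}\,\mathbb E[\nabla^j\Delta^{j'}H]\to\Phi^{(j+2j')}(-\zeta)\qquad(j+j'\ge1), \tag{17}$$

again uniformly in $g_e$. In particular,

$$\Psi_x-\Psi_y=(1+o(1))\frac{\tilde c\,\phi(\zeta)}{S}=(1+o(1))\sqrt{K\tilde c}. \tag{18}$$

At $g_e=0$, we have $\Psi_x=0$ and the trace of the Jacobian is negative. At $g_e=1$, we have $\Psi_y=0$ and, by Eq. (18), the trace is positive. It therefore changes sign at an isolated zero $g_0$. There, Eqs. (9) and (18) give

$$1+W=(1+\delta+o(1))(1+\omega^2T_eT_i). \tag{19}$$

The eigenvalues at $g_0$ are thus $\pm i\omega_0$ with $\omega_0>\omega$.

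Choose values of $g_e$ on the two sides of $g_0$ and close to it. At a sufficiently small distance from the fixed point, the return map moves a point inward for one value and outward for the other. At an intermediate value, the point returns to itself. This gives an oscillation with frequency as close to $\omega_0$ as desired. ∎

Parts (b) and (c) are proved in Appendix C.

### C. Boundaries of the oscillatory phase

Let $\tilde c_{\min}$ be the infimum of the connectivities at which some $h$ and $g_e$ give an oscillation of frequency at least $\omega$. Theorems 2 and 3 show that

$$\tilde c_{\min}=(C+o(1))\Big(\frac{T_i+T_e}{T_i-T_e}\Big)^2(1+\omega^2T_eT_i)^2 \tag{20}$$

as $R\to\infty$ with $\alpha\ge\alpha_0$. The same formula holds if the oscillation is required to be stable.

In particular, as $\tilde c\to\infty$, the supremum of the ratios $\alpha<1$ that admit oscillations satisfies

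$$1-\alpha_{\max}\sim\frac{2}{\sqrt{K\tilde c}}\approx\frac{3.14}{\sqrt{\tilde c}}. \tag{21}$$

At fixed response times, the supremum of the frequencies satisfies

$$\omega_{\max}\sim\frac{(K\tilde c)^{1/4}}{\sqrt{R_0T_eT_i}}. \tag{22}$$

## V. DISCUSSION

Both second-order transitions of Ref. [4] border on oscillations. At $\tilde c=10^3$, Theorem 1 excludes them for $0.939\le\alpha<1$, whatever the efficacies, thresholds, noise, and fraction of inhibitory neurons. The leading term of Eq. (21) puts the limit near $0.90$. Thus retuning can move the reported boundary $\alpha_t\approx0.80$ only part of the way to 1.

The bounds also test the parameters of that phase diagram. Its Hopf line ends at a point with $W=0$ and $\alpha_s\approx0.87$, which by Eq. (9) requires $\tilde c\gtrsim200$. The values printed in the arXiv version of Ref. [4], $c=10^3$ and $\tau f=0.1$, give only $\tilde c=100$. Reference [5] reports the same critical noise intensity with $\tau f=1$, so $\tilde c=10^3$ is presumably the intended value.

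Fast rhythms are especially costly. For $T_e=10$ ms and $T_i=20$ ms, the leading term of Eq. (20) is about $4\times10^3$ at 40 Hz and $2\times10^6$ at 200 Hz. In the latter case, Theorem 1 gives $\tilde c>1.5\times10^5$ without any asymptotics.

A fourth-root dependence of frequency on in-degree was found by di Volo and Torcini [2] in balanced networks of quadratic integrate-and-fire neurons. They prescribed the scaling of couplings and currents, linearized a mean-field model, and confirmed the result by simulation. Equation (22) concerns a different model and is an optimum over all response rules and amplitudes. The classical bound valid at all amplitudes is Yorke's theorem [7], which says that $\omega$ cannot exceed the Lipschitz constant of the vector field. With a gain of order $\sqrt{\tilde c}$, it gives only $\omega=O(\sqrt{\tilde c})$ and does not restrict $\alpha$.

Our results use the common response function in Eqs. (1). They do not cover transmission delays, different response functions in the two populations, or spindles driven by finite-size fluctuations. We have not determined the sharp constant as $\alpha\to0$, although Theorem 1 still applies there. We also leave open whether the unmodified threshold model attains Eq. (20) with stable cycles at low frequencies, and how closely saddle-node transitions can approach the limit (21).

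## VI. CONCLUSION

In conclusion, we determined the asymptotically minimal connectivity for oscillations in the rate equations of the cortical model, for a ratio of response times below 1 and bounded away from zero. It grows as the fourth power of the frequency and as the inverse square of the relative difference between the response times. Neither a large amplitude nor a different common response rule lowers its leading term. Threshold neurons with shot noise attain this term, and every asymptotically optimal orbit passes close to the state in which about 27% of the neurons are active.

## APPENDIX A: EFFICIENCY AT LARGE CONNECTIVITY

We prove Lemma 1. Put $Z=[(k-ax)/x-(l-by)/y]/\sqrt I$. This variable has zero mean and unit variance, and $Q=(\mathbb EhZ)^2/\Psi$. The fourth cumulant of a Poisson variable equals its mean, so

$$\mathbb EZ^4=3+\frac{a/x^3+b/y^3}{I^2}=3+\frac{1+o(1)}{\tilde cx}.$$

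Two applications of the Cauchy–Schwarz inequality give

$$Q^2\le(\mathbb EhZ^2)^2\le\Psi\,\mathbb EZ^4=3\Psi+o(1).$$

Pass to a subsequence along which $\Psi\to p$. If $p=0$, then $Q\to0$. If $p=1$, then $\mathbb EhZ=-\mathbb E(1-h)Z\to0$, and again $Q\to0$.

Let $0<p<1$. The assumption $\Psi=o(\tilde cx)$ implies $\tilde cx\to\infty$. The jumps of the centered compound Poisson variable $Z$ are $O((\tilde cx)^{-1/2})$, so $Z$ tends in law to a standard normal variable. Choose $s$ with $\Phi(-s)=p$. Since $0\le h\le1$ and $Z$ has unit variance,

$$\mathbb EhZ\le\mathbb E\max(Z-s,0)+s\Psi\to\phi(s).$$

The same bound holds for $-Z$. Thus $\limsup Q\le\phi(s)^2/\Phi(-s)\le K$, and the last inequality is strict unless $p=\rho_*$. ∎

## APPENDIX B: ROTATION OF CHORDS

We prove Lemma 2.

**Shape of the orbit.** In the $(z,w)$ plane, the orbit crosses $w=0$ transversally, since $w=\dot w=0$ only at fixed points. It moves toward larger $z$ when $w>0$ and toward smaller $z$ when $w<0$. Neighboring nested arcs of a Jordan curve have opposite directions, so the arcs in either half-plane are not nested. They therefore join the crossing points in the same consecutive pairs in both half-planes. Since the orbit is connected, there are only two crossings, $z_-<z_+$.

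The interior is consequently of the form

$$z_-<z<z_+,\qquad L_-(z)<\rho<L_+(z),\qquad\text{where } L_-(z)<z<L_+(z).$$

At the crossing $z_-$, we have $\dot\rho>0$, and the interior at that level lies toward smaller $w$. This fixes the orientation stated in Sec. III A.

The part of a level with $w>0$ is described by $L_+(z)>\rho$, and the part with $w<0$ by $L_-(z)<\rho$. Critical points of $\rho(t)$ have $w\ne0$. Hence, as the level is lowered, chords can only be born or merge at points with $w>0$. They can only split or vanish at points with $w<0$. There are finitely many such events, and simultaneous events can be treated one at a time.

**Proof of (a).** We use a Prüfer angle, as in Sturm theory. For an interval $(w_2,w_1)$, put $\theta=\operatorname{arccot}(\eta/\nu)\in(0,\pi)$. Between events, Eq. (12) gives

$$\frac{d\theta}{d\tilde t}=\frac\nu2\,\frac{\kappa-1+\eta^2}{\nu^2+\eta^2}. \tag{B1}$$

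Suppose two intervals $A$ and $B$ meet at a point $w_*>0$. We claim that

$$\theta(A\cup B)\le\theta(A)+\theta(B). \tag{B2}$$

If the leftmost endpoint is nonpositive, this follows from $\partial\eta/\partial w_1=-2w_2/D^2\ge0$. If all endpoints are positive, then $\theta=\arctan[\nu\tanh(d/2)]$ with $d=\ln(w_1/w_2)$. This function of $d$ is concave and vanishes at zero, so it is subadditive.

The reflection $w\to-w$ replaces $\theta$ by $\pi-\theta$. Hence, if the intervals meet at $w_*<0$,

$$\theta(A\cup B)\ge\theta(A)+\theta(B)-\pi. \tag{B3}$$

Give a chord the weight $\theta$ if $w_1>0$, and $\theta-\pi$ otherwise. Let $\Xi(\rho)$ be the total weight at level $\rho$. It is zero above and below the orbit. Chords are born and vanish with zero weight, because $\eta\to+\infty$ and $\eta\to-\infty$, respectively. By Eqs. (B2) and (B3), mergers and splits cannot increase $\Xi$.

A right endpoint passes through zero exactly once, at the level $z_-$, and this lowers $\Xi$ by $\pi$. The continuous changes of $\Xi$ therefore add up to at least $\pi$. The ends of all chords together sweep the orbit once, so integration of Eq. (B1) gives

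$$\frac{\nu\mathcal T}{2}\Big\langle\frac{\kappa-1+\eta^2}{\nu^2+\eta^2}\Big\rangle_t\ge\pi.$$

This is Eq. (13).

**Proof of (b).** For $z_-<\rho<z_+$, exactly one chord contains $w=0$. Its value of $\eta$ tends to $1$ as $\rho\to z_+$ and to $-1$ as $\rho\to z_-$. As the level is lowered, a merger increases its $w_1$ and a split increases its $w_2$. Both increase $\eta$, since $w_2<0<w_1$. Therefore $\eta$ must cross $(0,\delta)$ downward by continuous motion. At some regular level, $0<\eta<\delta$ and $d\eta/d\tilde t<0$. Equation (12) then gives $\kappa>1-\delta^2$. ∎

## APPENDIX C: STABILITY OF THE OPTIMAL OSCILLATIONS

We prove parts (b) and (c) of Theorem 3. Choose the time unit so that $T_eT_i=1$, and regard $\Psi$ as a function of $(z,w)$. At the Hopf point of Eq. (8), the first Lyapunov coefficient has the sign of

$$\mathcal L=W\Psi_{www}+\Psi_{zzw}+\Psi_{zw}\Big(\Psi_{ww}+\frac{\Psi_{zz}}{W}\Big). \tag{C1}$$

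This is Eq. (3.4.11) of Ref. [8] in the coordinates $(w/\sqrt W,z)$. If $\mathcal L<0$, every sufficiently small smooth perturbation that makes the trace positive creates a stable limit cycle with frequency close to $\sqrt W$.

We have $\Psi_z=1-W$ and $\Psi_w=T_e+T_i$. Put $r_z=1$, $r_w=g_eT_i+g_iT_e$, and $\phi_*=\phi(\zeta)=2\zeta\rho_*$. For $j\in\{z,w\}$, the operator (16) takes the form

$$M_j\,S\nabla+\frac{\zeta r_j}{\phi_*}\,S^2\Delta,\qquad \phi_*M_j=\Psi_j-\zeta^2r_j+o(1+|\Psi_j|),$$

where the expression for $M_j$ follows from Eq. (17). If $Y$ is standard normal, then $\Phi^{(d+1)}(-\zeta)=\phi_*\mathbb E(\zeta+iY)^d$. Applying $d$ of these operators, we obtain

$$\phi_*^{d-1}\Psi_{j_1\dots j_d}=\mathbb E\Big[(\zeta+iY)^{d-1}\prod_{k=1}^d(\Psi_{j_k}+i\zeta r_{j_k}Y)\Big]+o\Big(\prod_{k=1}^d(1+|\Psi_{j_k}|)\Big). \tag{C2}$$

**Proof of (b).** By passing to subsequences, we may assume that $W$ tends to infinity or stays bounded. If $W\to\infty$, Eqs. (C1) and (C2) give

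$$\phi_*^2\mathcal L=-W^2\,(T_e+T_i+\zeta^2r_w+o(1))<0.$$

If $W$ is bounded, then $R\to\infty$ and Eq. (19) force $\alpha\to1$. Thus $\Psi_w\to2$ and $r_w\to1$. With $\beta=\zeta^2\approx0.375$, Eq. (C2) gives, up to $o(1)$,

$$\phi_*\Psi_{ww}=-\zeta\beta,\qquad\phi_*\Psi_{zw}=-\zeta(1+W+\beta),\qquad\phi_*\Psi_{zz}=\zeta(W^2-1-\beta),$$

$$\phi_*^2(W\Psi_{www}+\Psi_{zzw})=(1+W)(2\beta^2+4\beta-2-2W).$$

Since $W\ge\delta/2$ by Eq. (19), it follows that

$$\frac{\phi_*^2\mathcal L}{1+W}=2\beta^2+4\beta-2-(2+\beta)W+\frac{\beta(1+\beta)^2}{W}+o(1). \tag{C3}$$

As $\beta<0.4$, the right side is below $-1$ for $W\ge1$ and large $R$. This proves (b).

**Proof of (c).** Expression (C3) is positive for $W$ below about $0.5$, so we modify the response rule. Let $h_0$ be the threshold rule of Sec. IV B, put $\lambda=a\rho_*$, and take

$$h(k,l)=\Big(1-\frac1{\tilde c}\Big)h_0(k,l)+\frac1{\tilde c}\Pr\big(k>\lfloor\lambda+U\rfloor\big),$$

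with $U$ uniform on $[0,1]$. This rule depends continuously on $g_e$.

For an integer $j$ with $|j-\lambda|\le1$, the first three derivatives of $\Pr(k>j)$ with respect to $x$, at $x=\rho_*$, are

$$aP_j(\lambda),\qquad a^2P_j(\lambda)\Big(\frac j\lambda-1\Big),\qquad a^3P_j(\lambda)\Big[\Big(\frac j\lambda-1\Big)^2-\frac j{\lambda^2}\Big].$$

The first is $O(\sqrt{\tilde c})$ uniformly in $g_e$. The added term therefore contributes $o(1)$ to $\Psi$ and to $\Psi_x$. The noise intensity can again be chosen continuously in $g_e$ to fix the point $(\rho_*,\rho_*)$. Equations (18) and (19) remain valid, the latter at $g_0=\inf\{g_e:\text{the trace is positive}\}$.

At $g_0$, the quantity $W$ is bounded above and bounded away from zero, and $\alpha\to1$. Since $\Psi_z=O(1)$, Eqs. (16) and (17) give $a-b=O(\sqrt{\tilde c})$, so $a\sim\tilde c/2$. Using $P_j(\lambda)\sim(2\pi\lambda)^{-1/2}$, we see that the added term contributes $o(1)$ to $\Psi_{xx}$ and a negative quantity of order $\sqrt{\tilde c}$ to $\Psi_{xxx}$.

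The latter enters Eq. (C1) with the positive factor $WT_i^3+T_i$. All other contributions are bounded by Eq. (C2). Hence $\mathcal L\to-\infty$, and values of $g_e$ near $g_0$ with positive trace give the required stable cycle. ∎
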